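\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf On escort moment matching in the $\lambda$-exponential family:\\ a proof by one tangent line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $\lambda$-exponential family, a density that has the same escort moments as a target minimizes the R\'enyi divergence of order $1-\lambda$ from that target. Guilmeau, Chouzenoux and Elvira proved this through a non-convex duality. We obtain it, under the same assumptions, by integrating the tangent-line inequality of one concave function of a real variable. The argument treats all $\lambda<1$ together, including the classical case $\lambda=0$, and it also gives uniqueness. It needs no conjugate function, entropy, Pythagorean identity or derivative in the parameter, and it uses the divergence only through its definition. The same inequality yields their companion result on maximum likelihood estimation.
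\end{abstract}

\section{Introduction}

Variational inference replaces a target distribution by the closest member of a tractable family. For an exponential family and the inclusive Kullback--Leibler divergence, it is enough to give the sufficient statistics the same mean as under the target. The $\lambda$-exponential family of Wong and Zhang \cite{WZ} is a deformation of this model which contains heavy-tailed laws such as the Student distributions.

The main result of Guilmeau, Chouzenoux and Elvira \cite[Proposition 7]{GCE} extends moment matching to this family. The divergence becomes the R\'enyi divergence of order $\alpha=1-\lambda$, and moments are taken under escort distributions. The result holds on a general measure space, has no smoothness assumption, and gives a global minimum. It has been applied to adaptive importance sampling \cite{GBCE}.

The proof in \cite{GCE} identifies escort moments with generalized subgradients of the log-partition function. Related statements have been obtained by differentiating in the parameter \cite{Ding,Futami,Morales} and from Pythagorean theorems \cite{AOM,KS,Wong}. For $\lambda=0$, a short algebraic treatment is given in \cite{Dym}.

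This note makes two contributions.
\begin{itemize}
\item[$(i)$] We prove the optimality condition of \cite{GCE} in full, together with uniqueness of the minimizer. Once the definitions are written with a deformed logarithm, the proof consists of the two displays \eqref{eq:key} and \eqref{eq:diff}.
\item[$(ii)$] We deduce the likelihood bounds of \cite[Propositions 10 and 13]{GCE} from the first of these displays.
\end{itemize}

Both ingredients of the proof are known. The tangent-line inequality is the usual way to show that deformed relative entropies are non-negative \cite{MP,VAC}. Exchanging two measures with equal moments against an affine function is the standard step in maximum-entropy proofs, including those for the R\'enyi and Tsallis entropies \cite{Bercher,Furuichi,JV,WZ}. Our point is that these two steps suffice for the variational problem.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:family} gives the assumptions, the Student example and the only lemma. Section \ref{sec:stat} treats the two statistical problems and compares the proof with earlier ones, and Section \ref{sec:concl} concludes.

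\section{Preliminaries}
\label{sec:prelim}

\subsubsection*{Notation}

Densities are probability densities with respect to a measure $m$ on a space $\mathcal X$. The statistic $T$ is a measurable map from $\mathcal X$ to a finite-dimensional Hilbert space $\mathcal H$. We write $w(f)$ for the mean of $f$ under a probability measure or density $w$. A function is \emph{affine in $T$} if it has the form $a+\langle b,T\rangle$ with $a\in\mathbb R$ and $b\in\mathcal H$. Throughout, $\lambda<1$ and $\alpha=1-\lambda>0$.

\subsection{The deformed logarithm and the R\'enyi divergence}

\begin{definition}
The \emph{deformed (Tsallis) logarithm} of $t>0$ is
\[
\ell(t)=\int_1^t s^{-\alpha}\,ds=
\begin{cases}(t^\lambda-1)/\lambda,&\lambda\neq0,\\ \log t,&\lambda=0.\end{cases}
\]
We let $\ell(0)\in[-\infty,0)$ be its limit at $0$.
\end{definition}

The derivative $s^{-\alpha}$ is positive and strictly decreasing. So $\ell$ is strictly increasing and lies below its tangents:
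\begin{equation}
\label{eq:tangent}
s^\alpha\big(\ell(t)-\ell(s)\big)\le t-s\qquad(s>0,\ t\ge0),
\end{equation}
with equality only for $t=s$.

\begin{definition}
The \emph{R\'enyi divergence} between densities $p$ and $q$ is
\[
RD_\alpha(p,q)=\frac1{\alpha-1}\log\int_{\{p>0\}}p^\alpha q^{1-\alpha}\,dm\quad(\alpha\ne1),
\qquad
RD_1(p,q)=\int_{\{p>0\}}p\log\frac pq\,dm.
\]
\end{definition}

The two cases can be written as one formula:
\begin{equation}
\label{eq:RD}
\ell\big(e^{-RD_\alpha(p,q)}\big)=\int_{\{p>0\}}p^\alpha\big(\ell(q)-\ell(p)\big)\,dm.
\end{equation}
Indeed, both sides equal $(\int_{\{p>0\}} p^\alpha q^\lambda\,dm-1)/\lambda$ if $\lambda\neq0$, and $-RD_1(p,q)$ if $\lambda=0$. The integrand is at most $q-p$ by \eqref{eq:tangent}, so the integral exists in $[-\infty,+\infty)$. Its opposite is the Tsallis relative entropy.

\subsection{The $\lambda$-exponential family}

Let $c_\lambda(u,v)=\lambda^{-1}\log(1+\lambda\langle u,v\rangle)$ for $\lambda\ne0$, and $c_0(u,v)=\langle u,v\rangle$.

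\begin{definition}
For $\vartheta\in\mathcal H$, put $S_\vartheta=\{1+\lambda\langle\vartheta,T\rangle>0\}$ and $\varphi_\lambda(\vartheta)=\log\int_{S_\vartheta}e^{c_\lambda(\vartheta,T)}dm$. Let $\Theta$ be a non-empty set on which $\varphi_\lambda$ is finite. The \emph{$\lambda$-exponential family} $\mathcal Q_\lambda=\{q_\vartheta:\vartheta\in\Theta\}$ consists of the densities
\[
q_\vartheta=\exp\big(c_\lambda(\vartheta,T)-\varphi_\lambda(\vartheta)\big)\ \text{ on }S_\vartheta,
\qquad q_\vartheta=0\ \text{ elsewhere.}
\]
\end{definition}

The setting of \cite[Assumption 1]{GCE} is the case where $\Theta$ is the whole domain of $\varphi_\lambda$. On $S_\vartheta$ we have $q_\vartheta^\lambda=e^{-\lambda\varphi_\lambda(\vartheta)}(1+\lambda\langle\vartheta,T\rangle)$ if $\lambda\neq0$, and $\log q_\vartheta=\langle\vartheta,T\rangle-\varphi_0(\vartheta)$ if $\lambda=0$. In other words,
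\begin{equation}
\label{eq:affine}
\ell(q_\vartheta)\text{ is affine in $T$ on }S_\vartheta.
\end{equation}

\section{An inequality for the $\lambda$-exponential family}
\label{sec:family}

\subsection{Assumptions on the family}

\begin{definition}
A density $p$ is \emph{compatible} with a measurable set $S$ if $0<\int_Sp^\alpha dm<\infty$ and $\int_S\|T\|p^\alpha dm<\infty$. Its \emph{escort} on $S$ is then the density
\[
p^{(\alpha)}_{|S}=\frac{p^\alpha\mathbf 1_S}{\int_Sp^\alpha\,dm}.
\]
We drop the subscript when $p$ vanishes outside $S$.
\end{definition}

The following is \cite[Assumption 2]{GCE}.

\begin{assumption}
\label{as:support}
The sets $S_\vartheta$, $\vartheta\in\Theta$, are all equal to one set $S$, and every member of $\mathcal Q_\lambda$ is compatible with $S$.
\end{assumption}

\subsection{The Student example}
\label{sec:student}

The Student density on $\mathbb R^d$ with $\nu>0$ degrees of freedom, location $\mu$ and positive definite scale matrix $\Sigma$ is
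\[
q_{\mu,\Sigma}(x)\propto\Big(1+\tfrac1\nu(x-\mu)^\top\Sigma^{-1}(x-\mu)\Big)^{1/\lambda},
\qquad\lambda=-\frac2{\nu+d}.
\]
The bracket is a positive quadratic polynomial. Divided by its value at $0$, it takes the form $1+\lambda\langle\vartheta,T(x)\rangle$ with $T(x)=(x,xx^\top)$. For fixed $\nu$, these densities therefore form a $\lambda$-exponential family with $S=\mathbb R^d$.

Since $\alpha/\lambda=-(\nu+2+d)/2$, the escort $q^{(\alpha)}_{\mu,\Sigma}$ is a Student density with $\nu+2$ degrees of freedom, location $\mu$ and scale $\frac\nu{\nu+2}\Sigma$. A Student law with $k>2$ degrees of freedom has covariance $\frac k{k-2}$ times its scale. Hence the escort has mean $\mu$ and covariance $\Sigma$, and Assumption \ref{as:support} holds.

\subsection{A technical optimality result}

\begin{lemma}
\label{lem:key}
Under Assumption \ref{as:support}, let $q_*\in\mathcal Q_\lambda$, and let $w$ be a probability measure on $S$ under which $T$ is integrable, with $w(T)=q_*^{(\alpha)}(T)$. Then $w(\ell(q)-\ell(q_*))\le0$ for every $q\in\mathcal Q_\lambda$, with equality only if $q=q_*$ $m$-a.e.
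\end{lemma}

\begin{proof}
By \eqref{eq:affine}, the function $\ell(q)-\ell(q_*)$ is affine in $T$ on $S$, so it has the same finite mean under $w$ and $q_*^{(\alpha)}$. With $Z=\int_Sq_*^\alpha\,dm$, inequality \eqref{eq:tangent} gives
\begin{equation}
\label{eq:key}
w\big(\ell(q)-\ell(q_*)\big)
=\frac1Z\int_Sq_*^\alpha\big(\ell(q)-\ell(q_*)\big)\,dm
\le\frac1Z\int_S(q-q_*)\,dm=0.
\end{equation}
Equality forces equality in \eqref{eq:tangent} almost everywhere on $S$, that is, $q=q_*$ $m$-a.e.
\end{proof}

\section{Two statistical problems}
\label{sec:stat}

\subsection{Variational inference with the R\'enyi divergence}

The hypothesis on the target is \cite[Assumption 3]{GCE}.

\begin{assumption}
\label{as:target}
The target $\pi$ is a density compatible with $S$.
\end{assumption}

We can now prove the main result. Its first assertion is \cite[Proposition 7]{GCE}.

\begin{proposition}
\label{prop:VI}
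Under Assumptions \ref{as:support} and \ref{as:target}, let $q_*\in\mathcal Q_\lambda$ satisfy
\[
q_*^{(\alpha)}(T)=\pi^{(\alpha)}_{|S}(T).
\]
Then $RD_\alpha(\pi,q_*)\le RD_\alpha(\pi,q)$ for every $q\in\mathcal Q_\lambda$. If the minimum is finite, every minimizer equals $q_*$ $m$-a.e.
\end{proposition}

\begin{proof}
The densities $q$ and $q_*$ agree outside $S$. On $S$, the function $\pi^\alpha(\ell(q)-\ell(q_*))$ is integrable by \eqref{eq:affine} and Assumption \ref{as:target}. Hence \eqref{eq:RD} gives
\begin{equation}
\label{eq:diff}
\ell\big(e^{-RD_\alpha(\pi,q)}\big)
=\ell\big(e^{-RD_\alpha(\pi,q_*)}\big)+\int_S\pi^\alpha\big(\ell(q)-\ell(q_*)\big)\,dm.
\end{equation}
By Lemma \ref{lem:key} with $w=\pi^{(\alpha)}_{|S}$, the last term is non-positive, and it is negative unless $q=q_*$ $m$-a.e. Both claims follow because $\ell$ is strictly increasing.
\end{proof}

\begin{remark}
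If $\lambda<0$ and $\pi$ has mass outside $S$, the divergence is $+\infty$ on the whole family. The computation in \cite[Proposition 1]{GCE} integrates $\pi^\alpha q^{1-\alpha}$ over $S$ only, which gives a finite objective in this case. The proof covers that reading too. The left side of \eqref{eq:diff} is then $(\int_S\pi^\alpha q^\lambda\,dm-1)/\lambda$, so \eqref{eq:diff} still holds.
\end{remark}

We also recover \cite[Corollary 1]{GCE}.

\begin{corollary}
Let $\pi$ be a Lebesgue density on $\mathbb R^d$ whose escort $\pi^{(\alpha)}$ exists and has finite second moments, with mean $\mu_*$ and covariance $\Sigma_*$.
\begin{itemize}
\item[$(i)$] If $\alpha=1+\frac2{\nu+d}$, then $q_{\mu_*,\Sigma_*}$ minimizes $RD_\alpha(\pi,\cdot)$ among Student densities with $\nu$ degrees of freedom.
\item[$(ii)$] If $\alpha=1$, then $\mathcal N(\mu_*,\Sigma_*)$ minimizes $RD_1(\pi,\cdot)$ among Gaussian densities.
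\end{itemize}
\end{corollary}

\begin{proof}
The matrix $\Sigma_*$ is positive definite because $\pi^{(\alpha)}$ gives no mass to hyperplanes. Apply Proposition \ref{prop:VI} with $T(x)=(x,xx^\top)$, using Section \ref{sec:student} for $(i)$ and $\lambda=0$ for $(ii)$.
\end{proof}

\subsection{Maximum likelihood estimation}

The measure $w$ in Lemma \ref{lem:key} need not have a density. Take data $x_1,\dots,x_N\in S$ and weights $\rho_i\ge0$ with sum $1$, and set
\[
w=\sum_{i=1}^N\rho_i\delta_{x_i},\qquad
L(\vartheta)=\sum_{i=1}^N\rho_i\log q_\vartheta(x_i),\qquad
B(\vartheta)=c_\lambda(\vartheta,w(T))-\varphi_\lambda(\vartheta).
\]
The R\'enyi entropy is $H_\alpha(q)=\lambda^{-1}\log\int q^\alpha dm$ for $\lambda\ne0$, and $H_1(q)=-q(\log q)$. With $\rho_i=1/N$, the next statement is \cite[Proposition 10]{GCE}. General weights give the expectation-maximization step of \cite[Proposition 13]{GCE}.

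\begin{proposition}
Under Assumption \ref{as:support}, let $q_*=q_{\vartheta_*}\in\mathcal Q_\lambda$ satisfy $q_*^{(\alpha)}(T)=w(T)$. Then $\vartheta_*$ maximizes $B$ on $\Theta$, and $B(\vartheta_*)=-H_\alpha(q_*)$. Moreover:
\begin{itemize}
\item[$(i)$] if $\lambda=0$, then $L=B$, so $\vartheta_*$ maximizes $L$;
\item[$(ii)$] if $\lambda<0$, then $L\ge B$, so $L(\vartheta_*)\ge-H_\alpha(q_*)$;
\item[$(iii)$] if $\lambda>0$, then $L\le B$, so $L\le-H_\alpha(q_*)$ on $\Theta$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $h(u)=\ell(e^u)$, which is strictly increasing. Averaging the formulas that precede \eqref{eq:affine} gives
\[
h(B(\vartheta))=w(\ell(q_\vartheta))=\sum_{i=1}^N\rho_i\,h\big(\log q_\vartheta(x_i)\big).
\]
By Lemma \ref{lem:key}, this is largest at $\vartheta_*$, where it equals $q_*^{(\alpha)}(\ell(q_*))$ by \eqref{eq:affine}. This value is $\big((\int q_*^\alpha dm)^{-1}-1\big)/\lambda$ if $\lambda\ne0$ and $q_*(\log q_*)$ if $\lambda=0$, which is $h(-H_\alpha(q_*))$ in both cases. Finally, $h''(u)=\lambda e^{\lambda u}$ has the sign of $\lambda$, so Jensen's inequality for the sum gives $(i)$--$(iii)$.
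\end{proof}

\subsection{Discussion and comparison with earlier proofs}

\paragraph{Duality.}
The proof of Proposition \ref{prop:VI} in \cite{GCE} rests on four auxiliary statements of that paper. Lemma 1 there shows that the coupling is finite at escort moments. Proposition 1 there splits the divergence into a log-partition term, a coupling and an entropy, separately for $\lambda=0$ and $\lambda\neq0$. Proposition 2 there uses non-negativity of the R\'enyi divergence to compute the $c_\lambda$-conjugate of $\varphi_\lambda$ and a $c_\lambda$-subgradient. Proposition 5 there characterizes minimizers by subgradients. We need none of them, because $\varphi_\lambda$ enters \eqref{eq:key} and \eqref{eq:diff} only through the coefficients of an affine function, whose values do not matter.

\paragraph{Differentiation.}
Escort moment matching appears in \cite{Ding,Futami} and in \cite[Supplementary Note 3]{Morales} as a stationarity condition. That route calls for an interior point and differentiable normalizing constants, and then for a convexity or three-point argument to reach a global minimum. Our proof compares two densities directly, so $\Theta$ can be any set.

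\paragraph{Pythagorean identities.}
The closest route is to prove
\[
RD_\alpha(\pi,q)=RD_\alpha(\pi,q_*)+RD_\alpha(q_*,q)
\]
and then invoke non-negativity of the last term. Kumar and Sason \cite{KS}, building on \cite{vEH}, obtain such identities on finite alphabets from a theory of forward projections. Wong \cite{Wong} obtains them from the geometry of logarithmic divergences.

The identity can also be checked by direct calculation. Dymetman \cite{Dym} does so for $\lambda=0$, where his difference identity is our \eqref{eq:diff}. For $\lambda\ne0$ one can adapt the maximum-entropy calculations of \cite{Bercher,WZ}. This is the shortest alternative we know. It takes an additive calculation for $\lambda=0$, a multiplicative one for $\lambda\neq0$, and non-negativity of $RD_\alpha$ as a separate input. The same concavity underlies both proofs. The saving here comes from working with differences of $\ell$: the two calculations become one, no identity between three divergences is formed, and the whole convexity argument is the pointwise bound in \eqref{eq:key}.

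\section{Conclusion}
\label{sec:concl}

Escort moment matching is optimal for two reasons. The function $\ell(q)$ is affine in $T$, so the escort of the target can be exchanged for that of $q_*$. The escort weight $q_*^\alpha$ equals $1/\ell'(q_*)$, so the tangent-line bound integrates to zero. These two facts give the variational result of \cite{GCE} for every $\lambda<1$, and one further use of Jensen's inequality gives the likelihood bounds. As in \cite{GCE}, families whose support varies with the parameter are not covered, since $\ell(q)-\ell(q_*)$ then need not be affine in $T$ on the support of $q_*$.

\end{document}
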